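# Task Offloading with Firm Deadlines: Rescue Windows and an Efficient Approximation Scheme for Every Fixed Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station receives unit tasks with firm deadlines, processes some of them locally, and can offload any number of them whenever a mobile agent visits. An offloaded task costs $C_{\sf o}$ and an expired task costs $C_{\sf p}=RC_{\sf o}$, with $R>1$. The dynamic program of Doan et al. for this system needs exponentially many states in the maximum deadline. We show that this exponential dependence can be avoided at an arbitrarily small relative loss. For every $\varepsilon\in(0,1]$ we give a randomized policy whose expected cost is at most $1+\varepsilon$ times the optimum. It takes time $2^{O((\varepsilon^{-1}\log(2R/\varepsilon))^5)}\,\mathrm{poly}(T,B)$ per decision, where $T$ is the horizon and $B$ bounds the number of tasks. Arrivals, local service and visits may be arbitrarily correlated, provided that they do not depend on the decisions and can be simulated given the past. The key is an exact elimination of the local server: each expiration of the uncontrolled queue has a *rescue window*, and the expirations prevented by offloading are counted by a maximum matching to these windows. We also prove that a simple rule using $\lceil R\rceil-1$ simulations per visit is within a factor less than two of the optimum for every $R$.

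## I. Introduction

Mobile edge computing places servers near users so that urgent tasks can finish in time [2]. An edge server has limited capacity, and its link to a stronger remote server may be only intermittently available. Whenever the link is up, the operator must decide how many waiting tasks to send away. Sending too many pays for work that could have been done locally. Sending too few lets tasks expire before the next opportunity.

Doan, Araujo, Kranakis, Lambadaris, Viniotis and Shin [1] formulated this trade-off as a dynamic program (DP), with the link provided by a randomly visiting autonomous mobile agent (AMA). The state counts the waiting tasks of each remaining deadline $1,\dots,N$. Their main concern is the resulting curse of dimensionality, and they reduce the infinite state space to a finite one. However, the number of their reduced states is the Catalan number $\binom{2N}{N}/(N+1)$, which exceeds $10^{15}$ at $N=30$. They leave for future work bulk arrivals, local processing costs, and a method that balances cost against execution time.

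### A. Related Works

*1) Deadline queues and balancing policies.* Earliest-deadline-first service computes a maximum matching between tasks and service opportunities [3]. Its losses without offloading have been analyzed in heavy traffic [4]. In inventory control, cost balancing gives a factor of two for classical models [5], and factors between two and three for perishable goods [6]. Boosted sampling [7] prepares for a number of sampled scenarios equal to the ratio of recourse cost to first-stage cost. Our simple rule combines these two ideas.

*2) Multistage stochastic optimization.* The sampling schemes of Swamy and Shmoys [8] have relative error and run in polynomial time for a constant number of stages; see also [9]. Chen and Goldberg [10] treat optimal stopping with many stages. Closest to our algorithm are the works of Cetin, Chen and Goldberg [11] and of Zhang and Jaillet [12]. They define a gradient method on the whole scenario tree and recursively evaluate only the coordinates needed for the current decision. We use this on-the-fly principle.

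Their error is additive, of order $\varepsilon T$. They assume, respectively, packing constraints with sparse columns, and bounded convex stage costs that couple consecutive decisions. An error of $\varepsilon T$ says little here, because the optimal cost per slot can be exponentially small in $N$ when the load is below capacity.

### B. Motivation, Novelty, and Main Contributions

We ask whether a cost close to the optimum, in relative terms, can be achieved without enumerating deadline profiles. To our knowledge, no approximation guarantee has been published for the model of [1]. Our results hold for unit tasks with common costs, an AMA of unlimited capacity, and an input process that is unaffected by the decisions and can be simulated.

- **Elimination of the local server (Theorem 1).** On each trajectory, the tasks and the local service can be replaced exactly by one interval for each expiration that would occur without offloading.
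- **A factor below two for every cost ratio (Theorem 2).** Offloading enough for the worst of $\lceil R\rceil-1$ simulated futures costs at most $1+(\lceil R\rceil-1)/R$ times the optimum.
- **An efficient approximation scheme (Theorem 3).** This is the main result. The factor $1+\varepsilon$ is attained in time $F(\varepsilon,R)\,\mathrm{poly}(T,B)$ per decision. The degree of the polynomial is an absolute constant, and $F$ is quasi-polynomial in $R$ for fixed $\varepsilon$. No condition is placed on the load, the deadline distribution or the frequency of visits.

Several tools are borrowed. The representation of a supermodular array by its second differences is used systematically by Tiskin [16]. Our fractional plan follows the exponential-weight method for covering programs [13], [14], is evaluated locally as in [15], and is rounded with one common random shift as in [17]. The new steps are the rescue windows and their use to reduce the queue to a bounded-degree matching problem whose expected size, for fixed $\varepsilon$ and $R$, is at most proportional to the optimal cost.

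### C. Organization and Notation

Section II describes the model, and Section III introduces rescue windows. Section IV presents the simple rule. Section V reduces the problem to a sparse one, which Section VI solves. Section VII concludes. All proofs are in the Appendix.

We write $a^+=\max(a,0)$ and $[u,t]=\{u,\dots,t\}$, which is empty if $u>t$. For a vector $y$ and a set $U$ of indices, $y(U)=\sum_{t\in U}y_t$. For a multiset $\mathcal A$ of intervals, $\mathcal A(U)$ is the number of its members contained in $U$.

## II. System Model

### A. System Components

The system runs for rounds $t=0,\dots,T-1$. Four events occur in each round, in this order.

1. **Release.** Tasks arrive. A task released in round $t$ and due in round $d\ge t$ is identified with the interval $[t,d]$.
2. **Local processing.** The base station processes the $c_t$ most imminent tasks, or all tasks if there are fewer.
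3. **Offloading.** If the AMA is present, the round is a *visit*, and the $L_t$ most imminent tasks are offloaded. Otherwise $L_t=0$.
4. **Expiration.** The remaining tasks due in round $t$ expire.

Tasks due after round $T-1$ neither expire within the horizon nor delay other tasks, so we discard them.

A *trajectory* $\omega$ lists the releases, the numbers $c_t$ and the visits. Its restriction to rounds $0,\dots,t$ is a *history*. Trajectories have an arbitrary distribution that does not depend on the decisions. Each contains at most $B$ tasks, and we may assume $c_t\le B$. A *simulator* takes a history and returns a *continuation*, that is, a trajectory drawn from the conditional distribution given that history. Running times count arithmetic operations, random draws and simulator calls.

The *epoch* of a visit consists of its round and all later rounds before the next visit.

### B. Offloading Policy and Expected Cost

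A policy chooses $L_t$ from the current history and its own random bits. We scale costs so that $C_{\sf o}=1$ and $C_{\sf p}=R>1$. The cost of a policy is

$$\mathbb E\Big[\sum_t L_t+R\cdot(\text{number of expired tasks})\Big].$$

We let $L_t$ exceed the queue length and charge it in full; truncating it can only reduce the cost. The minimum cost is denoted by $\mathrm{OPT}$. It is attained by a deterministic policy $L^*$.

### C. The Model of Doan et al.

In [1], a slot consists of offloading, expiration, arrival and local processing, in that order. At most one task arrives per slot, with deadline $i\le N$ with probability $p_i$. Local processing occurs with probability $\mu$, and a visit with probability $p_{\sf a}$.

To obtain our model, join the arrival and processing of slot $t-1$ to the offloading and expiration of slot $t$, and call the result round $t$. Put $c_0=0$, and release the initial state $\mathbf s=(n_1,\dots,n_N)$ in round 0. Then $C_{\sf o}\,\mathrm{OPT}$ is the value $J_T(\mathbf s)$ of the DP in [1], and $B\le T+\sum_i n_i$. The simulator only has to draw independent slots.

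## III. Rescue Windows

### A. Expirations as a Matching Deficiency

For a multiset $\mathcal A$ of intervals and a nonnegative vector $y$, define

$$\operatorname{def}(\mathcal A,y)=\max_{U\subseteq[0,T-1]}\big(\mathcal A(U)-y(U)\big).$$

We use two classical facts.

- A maximum matching of a bipartite graph misses exactly $\max_S\big(|\{I:\text{all neighbors of }I\text{ lie in }S\}|-|S|\big)$ left vertices, where $S$ ranges over sets of right vertices [18]. Thus, for integer $y$, $\operatorname{def}(\mathcal A,y)$ intervals are missed when round $t$ can be matched to $y_t$ intervals containing it.
- Scanning the rounds in order, and always choosing the available interval with the earliest right endpoint, gives a maximum matching [3].

Hence, if $\mathcal A$ is the multiset of tasks, the decisions $L$ lead to exactly $\operatorname{def}(\mathcal A,c+L)$ expirations. No other choice of which tasks to process or offload does better.

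### B. Eliminating the Local Server

Let $h(u,t)$ be the number of expirations when only the tasks contained in $[u,t]$ are present and nothing is offloaded. Set $h(u,t)=0$ for $u>t$.

**Definition 1.** *The multiset $\mathcal W(\omega)$ of rescue windows contains the interval $[u,t]$ with multiplicity*

$$z(u,t)=h(u,t)-h(u+1,t)-h(u,t-1)+h(u+1,t-1).$$

**Theorem 1.** *The multiplicities are nonnegative. The windows ending in round $t$ are determined by the history up to $t$, and their number equals the number of expirations in round $t$ without offloading. For every nonnegative vector $L$,*

$$\operatorname{def}(\mathcal A,c+L)=\operatorname{def}(\mathcal W,L).$$

*Proof:* See Appendix A.

Thus each offloaded task can cancel one window containing the round of its offloading, and the windows left over count the expirations. The windows do not depend on the policy, and they can be computed in time $\mathrm{poly}(T,B)$.

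**Example 1.** Take the tasks $[0,1]$, $[1,2]$, $[2,2]$ and $c=(0,1,1)$. Without offloading, one task expires in round 2. Since $h(0,2)=1$ and $h(1,2)=h(0,1)=0$, its rescue window is $[0,2]$. The window opens before the expiring task is released: offloading the first task in round 0 frees the server for the other two. $\square$

Let $\Lambda=|\mathcal W|$ and $\bar\Lambda=\mathbb E\Lambda$. Since $\operatorname{def}(\mathcal W,L)\ge\Lambda-\sum_tL_t$ and $R>1$,

$$\mathrm{OPT}\ge\bar\Lambda. \tag{1}$$

We will bound every error by a small multiple of $\bar\Lambda$ or $\mathrm{OPT}$. This is why rare expirations cause no difficulty.

## IV. A Sampling Rule with Ratio Below Two

Consider a visit in round $t$ and fix a continuation. Apply Theorem 1 to the epoch alone, treating the current queue as released in round $t$, after that round's local processing. If $L$ tasks are offloaded now, the number of expirations in the epoch is

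$$g_0+(g-L)^+. \tag{2}$$

Here $g$ counts the windows containing $t$, and $g_0$ counts the others. The number $g_0$ is the number of expirations starting from an empty queue, so no policy can affect it. We call $g$ the number of *preventable* expirations.

**Algorithm I (sampling rule).** At each visit, draw $\kappa=\lceil R\rceil-1$ independent continuations up to the end of the epoch. Compute their numbers $g^{(1)},\dots,g^{(\kappa)}$ of preventable expirations, and offload $\max_i g^{(i)}$ tasks.

**Theorem 2.** *In the model of Section II, the cost of Algorithm I is at most $(1+\kappa/R)\,\mathrm{OPT}$, and $1+\kappa/R<2$.*

*Proof:* See Appendix B.

The experiments in [1] use $R=2,3,4$. For these values the rule needs one, two or three simulations per visit, and its guarantees are $3/2$, $5/3$ and $7/4$.

**Example 2.** Take one task $[0,1]$ and a visit in round 0 only. Let $c_0=0$, and let $c_1=1$ with probability $1-p$ and $c_1=0$ otherwise. As $p\to0$, the optimum is $Rp$ and the rule pays $(\kappa+R)p+O(p^2)$. So the bound in Theorem 2 is tight for this rule. $\square$

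## V. Computational Load Reduction

Fix $\varepsilon\in(0,1]$ and put

$$\gamma=\frac1{\lceil20/\varepsilon\rceil},\qquad k=\lceil R/\gamma\rceil,\qquad D=k^4,\qquad\Delta=k^5.$$

We will attach independent random data to every history and every trajectory, and call these data *tables*. The tables are independent of the actual trajectory. An entry is generated when first needed and is then stored. Unless stated otherwise, expectations are over both the tables and the trajectory.

### A. Candidates

For every history ending in a visit $t$, draw $k$ continuations. In each, count the expirations during the epoch of $t$ when nothing is ever offloaded. Let $\nu_t$ be the sum of these $k$ counts. Attach $\nu_t$ *candidates* to the history. Each candidate represents an option to offload one task in round $t$.

Let $V(\omega)$ be the set of candidates attached to the histories of $\omega$, ordered by round and then by index. Epochs are disjoint, so

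$$\mathbb E|V|\le k\bar\Lambda. \tag{3}$$

A set $X\subseteq V$ is identified with the vector that counts its members in each round.

**Lemma 1.** *There are sets $V^*(\omega)\subseteq V(\omega)$ such that membership of a candidate depends only on its history and the candidate table, and*

$$\mathbb E\big[|V^*|+R\operatorname{def}(\mathcal W,V^*)\big]\le(1+\gamma)\,\mathrm{OPT}.$$

*Proof:* See Appendix C.

### B. A Graph of Bounded Degree

For a window $I$, let $V_I$ be the set of candidates whose rounds lie in $I$. This set may be very large, but it is consecutive in $V$.

For every trajectory $\omega$, form a bipartite graph $G(\omega)$ as follows. Join each window $I$ with $V_I\neq\emptyset$ to $D$ independent uniform samples from $V_I$. Then delete all edges at candidates of degree greater than $\Delta$. All degrees are now at most $\Delta$.

Let $\operatorname{def}_G(X)$ be the number of windows missed by a maximum matching of $G$ that uses only candidates in $X$.

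**Lemma 2.** *The benchmark $\mathrm{OPT}'=\mathbb E\big[|V^*|+R\operatorname{def}_G(V^*)\big]$ satisfies*

$$\bar\Lambda\le\mathrm{OPT}'\le(1+6\gamma)\,\mathrm{OPT}.$$

*Proof:* See Appendix D.

## VI. Near-Optimal Offloading Policy

We assign a fractional amount $x_v$ to each candidate, using only its history and the tables. We then round these amounts online.

### A. Coverage and Weights

Put

$$r=\lceil\log_{1+\gamma}R\rceil,\qquad Q=\frac{r+1/\gamma}{\gamma},\qquad P=Q+r.$$

These are integers. In every trajectory, each window $I$ has a *coverage* $f_I\in[0,1]$, initially zero. Its weight is $w(f_I)$, where

$$w(f)=(1+\gamma)^{-\lfloor Qf\rfloor}\quad(0\le f<1),\qquad w(1)=0.$$

Let $b_v(\omega)$ be the largest weight of a neighbor of candidate $v$ in $G(\omega)$, or zero if it has none. Define the potential

$$\psi(\omega)=\sum_{I}\int_{f_I}^1w(f)\,df.$$

Summing a geometric series gives

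$$\psi\le\frac{1+\gamma}{\gamma Q}\sum_Iw(f_I). \tag{4}$$

The next routine distributes amounts $d_v\ge0$ from candidates to windows within one trajectory.

**Algorithm II (pouring).** For $\ell=1,\dots,Q$ in turn, repeat the following pass $\lceil\log_2(\Delta/\gamma)\rceil$ times. Call a window *open* if $f_I<\ell/Q$.

1. Each candidate $v$ offers what remains of $d_v$, in equal parts, to its open neighbors.
2. Each open window adds offers to its coverage, in the order of the candidates, until $f_I=\ell/Q$ or no offer is left. The last offer may be accepted in part.
3. Rejected amounts return to their candidates.

Anything left at the end is discarded.

**Lemma 3.** *Let $b_v$ be evaluated after Algorithm II. If $b_v>0$, candidate $v$ has placed at least $(1-\gamma)d_v$. The potential has decreased by at least $(1-\gamma)\sum_vd_vb_v$.*

*Proof:* See Appendix E.

### B. The Fractional Plan

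Let $\theta_j=(1+\gamma)^{-j}$ and $\sigma=\gamma/((P+1)k)$. Let $H$ be the least integer with $\sigma(1+\gamma)^H\ge2\Delta$, and let

$$m=\big(8\Delta(H+1)(P+1)k^2\big)^2.$$

The following algorithm is defined on all trajectories simultaneously. Only a small part of it will ever be executed. The amount $x_v$ is shared by all continuations of the history of $v$. The coverage $f_I$ and the *penalized amount* $e_I$ belong to one trajectory. All start at zero.

**Algorithm III (fractional plan).** For phases $j=0,\dots,P$:

1. In every trajectory, raise each $f_I$ by the least amount that makes $w(f_I)\le R\theta_j$. Add this amount to $e_I$.
2. Declare all candidates active. For steps $i=0,\dots,H$:
   - (a) Set $d_v=\sigma(1+\gamma)^i$ for active candidates and $d_v=0$ for the others. Add $d_v$ to $x_v$.
   - (b) Run Algorithm II in every trajectory.
   - (c) For each active $v$, draw $m$ fresh continuations of its history. Let $\hat a_v$ be the average of $b_v$ over them. If $\hat a_v<\theta_j$, declare $v$ inactive.

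The samples in step (c) are further table entries. Along a trajectory, let $x_t$ be the sum of $x_v$ over the candidates of round $t$.

**Proposition 1.** *The amount $x_t$ depends only on the history up to $t$ and the tables, it vanishes outside visits, and*

$$\mathbb E\Big[\sum_tx_t+R\operatorname{def}(\mathcal W,x)\Big]\le(1+\varepsilon)\,\mathrm{OPT}.$$

*Proof:* See Appendix F.

### C. Rounding and the Main Result

Define recursively

$$\bar e_t=\max_{0\le u\le t}\Big(\mathcal W([u,t])-x([u,t])-\bar e([u,t-1])\Big)^+,\qquad S_t=\sum_{u<t}(x_u+\bar e_u).$$

By Theorem 1, $S_t$ is known in round $t$. Draw one uniform variable $\xi\in[0,1)$ at the start, and offload

$$L_t=\lfloor S_t+x_t+\xi\rfloor-\lfloor S_t+\xi\rfloor \tag{5}$$

tasks in round $t$.

**Lemma 4.** *For fixed tables and a fixed trajectory, $\mathbb E_\xi L_t=x_t$ and $\mathbb E_\xi\operatorname{def}(\mathcal W,L)\le\operatorname{def}(\mathcal W,x)$.*

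*Proof:* See Appendix G.

**Theorem 3.** *In the model of Section II, for every $R>1$ and $\varepsilon\in(0,1]$, the randomized policy (5) has expected cost at most $(1+\varepsilon)\,\mathrm{OPT}$. Given the simulator, each decision can be computed in time*

$$2^{O\left((\varepsilon^{-1}\log(2R/\varepsilon))^5\right)}\cdot\mathrm{poly}(T,B),$$

*where the implied constant and the polynomial are absolute.*

*Proof:* See Appendix H.

In the model of [1], fix $\varepsilon$ and an upper bound on $C_{\sf p}/C_{\sf o}$. Theorem 3 then gives expected cost at most $(1+\varepsilon)J_T(\mathbf s)$ in time polynomial in $N$, $T$ and $\sum_in_i$. This holds uniformly over $\mu$, $p_{\sf a}$ and the deadline distribution. If $R$ grows polynomially with these sizes, the time is quasi-polynomial.

**Remark 1 (local processing cost).** Suppose that all tasks are due within the horizon and that each locally processed task costs $C_{\sf l}\in[0,C_{\sf o})$. Every task is processed, offloaded or expires. The total cost is therefore $C_{\sf l}$ per released task, plus the cost above with prices $C_{\sf o}-C_{\sf l}$ and $C_{\sf p}-C_{\sf l}$. Theorems 2 and 3 then hold with $R=(C_{\sf p}-C_{\sf l})/(C_{\sf o}-C_{\sf l})$.

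## VII. Conclusion and Future Research

For any fixed cost ratio and relative accuracy, offloading with firm deadlines can be controlled in polynomial time from a simulator, even with correlated bulk arrivals. Rescue windows make this possible by replacing the queue with as many intervals as there are uncontrolled expirations.

The scheme establishes tractability, but its constants are far too large for deployment. Algorithm I is the rule intended for use, and we have not tested it numerically. We have not obtained a $1+\varepsilon$ guarantee in time polynomial in $R$, or in time polynomial in $1/\varepsilon$. These questions remain for future work, as does the case of an AMA with limited capacity.

## Appendix A: Proof of Theorem 1

For a set $U$ of rounds, define

$$\eta(U)=\max_{U'\subseteq U}\big(\mathcal A(U')-c(U')\big).$$

By Section III-A, $\eta([u,t])=h(u,t)$.

A task contained in both $U_1$ and $U_2$ is contained in their intersection. A task contained in either is contained in their union. Hence

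$$\mathcal A(U_1)+\mathcal A(U_2)\le\mathcal A(U_1\cup U_2)+\mathcal A(U_1\cap U_2).$$

The function $c$ satisfies this relation with equality. Applying both facts to the maximizing subsets shows that $\eta$ satisfies the same inequality. With $U_1=[u+1,t]$ and $U_2=[u,t-1]$, we obtain $z(u,t)\ge0$ for $u<t$. Also $z(t,t)=h(t,t)\ge0$.

Summing the second differences gives $\mathcal W([u,t])=h(u,t)$. Both $\mathcal W(U)$ and $\eta(U)$ are additive over the maximal intervals of $U$, so they agree on every set $U$. For $L\ge0$ it follows that

$$\operatorname{def}(\mathcal W,L)=\max_{U'\subseteq U}\big(\mathcal A(U')-c(U')-L(U)\big).$$

For a given $U'$, the choice $U=U'$ is best. The right side therefore equals $\operatorname{def}(\mathcal A,c+L)$.

Finally, $z(u,t)$ involves only rounds up to $t$. The number of windows ending in round $t$ is $h(0,t)-h(0,t-1)$. Tasks due later never delay tasks due earlier, so $h(0,t)$ is the number of expirations up to round $t$ without offloading. $\blacksquare$

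## Appendix B: Proof of Theorem 2

Run the rule and $L^*$ on the same trajectory. Let $q(d)$ and $q^*(d)$ be their numbers of waiting tasks due by round $d$, and set

$$\Phi=\max_d\big(q(d)-q^*(d)\big)^+.$$

Removing the $a$ most imminent tasks replaces $q(d)$ by $(q(d)-a)^+$. So if $a$ and $a^*$ tasks are removed from the two queues, then

$$\Phi_{\rm new}\le(\Phi+a^*-a)^+. \tag{6}$$

Releases and local processing therefore do not increase $\Phi$. At the expiration step of round $t$, we have $a=q(t)$ and $a^*=q^*(t)$, so $a\le\Phi+a^*$. In this case (6) holds without the positive part. Summing over any period without offloading gives

$$(\text{expirations from }q)+\Phi_{\rm end}\le\Phi_{\rm start}+(\text{expirations from }q^*). \tag{7}$$

Fix a visit $t$, and let $\Phi_t$ be the value of $\Phi$ just before offloading. Let $Y_t$ and $Y_t^*$ be the actual numbers of expirations of the two policies in this epoch, beyond the common term $g_0$ in (2). Let $Y_t^{*(i)}$ be the value of $Y_t^*$ in the rule's $i$th sampled continuation.

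Let the optimal policy offload first. The resulting value $\Phi'$ is at most $\Phi_t+L_t^*$. Applying (7) in the $i$th continuation gives $g^{(i)}\le\Phi'+Y_t^{*(i)}$. After the rule offloads $L_t=\max_ig^{(i)}$, inequality (6) gives a value $\Phi''\le(\Phi'-L_t)^+$. Hence

$$L_t+\Phi''\le\max(L_t,\Phi')\le\Phi_t+L_t^*+\sum_{i=1}^\kappa Y_t^{*(i)}.$$

On the actual trajectory, (7) gives $Y_t+\Phi_{\rm next}\le\Phi''+Y_t^*$. Here $\Phi_{\rm next}$ is the value at the next visit, or at the end of the horizon.

Add the last two inequalities and sum over visits. At the first visit $\Phi=0$. Given the past, each $Y_t^{*(i)}$ has the distribution of $Y_t^*$. Therefore

$$\mathbb E\sum_t(L_t+Y_t)\le\mathbb E\sum_t\big(L_t^*+(\kappa+1)Y_t^*\big). \tag{8}$$

Let $g^{(0)}$ be the value of $g$ on the actual trajectory. Then $L_t+Y_t=\max_{0\le i\le\kappa}g^{(i)}$, and $Y_t$ is the amount by which $g^{(0)}$ exceeds all the other values. Given the past, these $\kappa+1$ values are independent and identically distributed, and at most one exceeds all the others. Hence

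$$\mathbb E\sum_tY_t\le\frac1{\kappa+1}\,\mathbb E\sum_t(L_t+Y_t).$$

Together with (8), this yields

$$\mathbb E\sum_t(L_t+RY_t)\le\Big(1+\frac{R-1}{\kappa+1}\Big)\mathbb E\sum_tL_t^*+(\kappa+R)\,\mathbb E\sum_tY_t^*.$$

Since $R-1\le\kappa$ and $\kappa+1\ge R$, the right side is at most $(1+\kappa/R)\,\mathbb E\sum_t(L_t^*+RY_t^*)$. The remaining expirations, namely the terms $g_0$ and those before the first visit, are the same for both policies. Finally, $\kappa<R$. $\blacksquare$

## Appendix C: Proof of Lemma 1

We delay the offloads of $L^*$ until candidates are available. At a visit $t$, define

$$\pi_t=\sum_{u\le t}L_u^*-\sum_{u<t}L'_u,\qquad L'_t=\min(\pi_t,\nu_t).$$

Set $L'_t=0$ in other rounds. Let $V^*$ contain the first $L'_t$ candidates of each visit. Then $|V^*|\le\sum_tL_t^*$, and membership has the required dependence. We regard the $i$th offload of $L'$ as the delayed $i$th offload of $L^*$.

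Take a maximum matching between the offloads of $L^*$ and the windows. A matched pair remains valid after the delay unless the offload is still pending when its window ends. Let $W_t$ be the number of windows ending in the epoch of visit $t$. During that epoch, $\pi_t-L'_t$ offloads are pending. Hence

$$\operatorname{def}(\mathcal W,L')\le\operatorname{def}(\mathcal W,L^*)+\sum_{\text{visits }t}\min(\pi_t-L'_t,W_t). \tag{9}$$

Condition on the history up to $t$ and on the candidate counts of earlier visits. This fixes $\pi_t$. Let $W^{(1)},\dots,W^{(k)}$ be the counts whose sum is $\nu_t$, and put $W^{(k+1)}=W_t$. By Theorem 1, these $k+1$ variables are independent and identically distributed. Define

$$A_i=\min\Big(\big(\pi_t-\textstyle\sum_{i'<i}W^{(i')}\big)^+,\;W^{(i)}\Big).$$

The conditional expectation of $A_i$ is nonincreasing in $i$. Moreover,

$$\sum_{i\le k}A_i=L'_t,\qquad A_{k+1}=\min(\pi_t-L'_t,W_t).$$

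So the last sum in (9) has expectation at most $\mathbb E\sum_tL'_t/k\le\mathrm{OPT}/k$. The claim follows from $R/k\le\gamma$. $\blacksquare$

## Appendix D: Proof of Lemma 2

The lower bound follows from $\operatorname{def}_G(V^*)\ge\Lambda-|V^*|$.

For the upper bound, fix the trajectory and the candidate table. Let $n=|V|$ and $\alpha=k^{-2}$. Let $N_I$ be the set sampled by window $I$, and let $G_0$ be the graph before any deletion.

For $S\subseteq V$, call $I$ *dense* if $|V_I\setminus S|\le\alpha|V_I|$. Let $S'$ be the union of $S$ and all dense sets $V_I$. These sets are intervals of $V$, so a minimal subfamily with the same union covers each candidate at most twice. Consequently,

$$|S'\setminus S|\le2\alpha n.$$

Let $Z_S$ count the windows that are not dense but satisfy $N_I\subseteq S$. Then

$$
\begin{aligned}
|\{I:N_I\subseteq S\}|-|V^*\cap S|
&\le|\{I:V_I\subseteq S'\}|-|V^*\cap S'|+2\alpha n+Z_S\\
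&\le\operatorname{def}(\mathcal W,V^*)+2\alpha n+Z_S.
\end{aligned}
$$

By the deficiency formula, the maximum of the left side over $S$ is $\operatorname{def}_{G_0}(V^*)$.

For fixed $S$, the windows contribute to $Z_S$ independently, each with probability at most $(1-\alpha)^D\le e^{-\alpha D}$. Thus $\mathbb Ee^{\alpha DZ_S}\le2^\Lambda$. Summing over the $2^n$ sets $S$ and applying Jensen's inequality gives

$$\mathbb E\max_SZ_S\le\frac{n+\Lambda}{\alpha D}.$$

At most $D\Lambda/\Delta$ candidates have degree above $\Delta$. Deleting their edges destroys at most that many matched pairs.

We now average over the trajectory and the candidate table. By (3),

$$\mathbb E\big[\operatorname{def}_G(V^*)-\operatorname{def}(\mathcal W,V^*)\big]\le\Big(\frac2k+\frac{k+1}{k^2}+\frac1k\Big)\bar\Lambda\le\frac{5\bar\Lambda}k.$$

Multiply by $R\le\gamma k$, and use (1) and Lemma 1. $\blacksquare$

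## Appendix E: Proof of Lemma 3

Fix a level $\ell$ and a candidate $v$. A neighbor that is still open after a pass has accepted the whole offer of $v$. So in each pass, either at least half of the open neighbors close, or at least half of the remaining amount is accepted. The product of the number of open neighbors and the remaining amount therefore at least halves.

This product starts at no more than $\Delta d_v$, so it is at most $\gamma d_v$ at the end of the level. At that point, either $v$ has no open neighbor or it has placed at least $(1-\gamma)d_v$.

Suppose the final value of $b_v$ is $(1+\gamma)^{-(\ell-1)}$. Then some neighbor was still open at the end of level $\ell$. Hence $v$ placed at least $(1-\gamma)d_v$ during levels $1,\dots,\ell$. In those levels, coverage is raised only within $[0,\ell/Q]$, so each unit placed reduces $\psi$ by at least $b_v$. Summing over $v$ completes the proof. $\blacksquare$

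## Appendix F: Proof of Proposition 1

Whether $v$ is active is decided from the table entries of its history and from computations on simulated trajectories. So $x_v$ does not depend on the actual future. Candidates exist only at visits.

**Feasibility.** Since $R\theta_P\le(1+\gamma)^{-Q}$, the first step of phase $P$ makes every coverage equal to one. A window contained in a set $U$ of rounds receives poured amounts only from candidates in $U$. Therefore $\mathcal W(U)\le x(U)+\sum_Ie_I$, and

$$\operatorname{def}(\mathcal W,x)\le\sum_Ie_I.$$

It remains to bound $\mathbb E[\sum_vx_v+R\sum_Ie_I]$.

**Sampling errors.** Consider step (c) in phase $j$. With all earlier tables fixed, let $a_v$ be the conditional expectation of $b_v(\omega)$ given the history of $v$. The estimate $\hat a_v$ averages $m$ independent samples with mean $a_v$ and values in $[0,R\theta_j]$. Its expected absolute error is at most $R\theta_j/\sqrt m$.

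Let $E_j$ be the expectation of $\sum|\hat a_v-a_v|$, where the sum runs over $v\in V(\omega)$ and the steps of phase $j$ in which $v$ is active. By (3), $R\le\gamma k$ and the choice of $m$,

$$E_j\le\frac{(H+1)k\bar\Lambda R\theta_j}{\sqrt m}\le\frac{\gamma\theta_j\bar\Lambda}{8\Delta(P+1)}. \tag{10}$$

**Every candidate stops.** A candidate can place at most $\Delta$ in one trajectory. In step $H$, an active candidate has $(1-\gamma)d_v>\Delta$. By Lemma 3, it then has $b_v=0$ in every continuation and becomes inactive. Also, $d_v\le4\Delta$ in every step.

**The potential after a phase.** Let $\Psi_j$ be the expectation of $\psi$ after phase $j$, and let $\Psi_{-1}$ be its initial expectation. Take a maximum matching of $V^*$ in $G(\omega)$. After phase $j$, every weight is at most $R\theta_j$, so

$$\sum_Iw(f_I)\le\sum_{v\in V^*}b_v+R\theta_j\operatorname{def}_G(V^*).$$

Weights never increase. Hence the conditional expectation of $b_v$ at the end of the phase is at most the value of $a_v$ at the step when $v$ stopped. That value is less than $\theta_j+|\hat a_v-a_v|$.

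For fixed tables, membership in $V^*$ depends only on the candidate's history. Taking expectations, and using (10) and Lemma 2, gives

$$\mathbb E\sum_Iw(f_I)\le\theta_j\,\mathrm{OPT}'+E_j\le(1+\gamma)\theta_j\,\mathrm{OPT}'.$$

By (4), and since all initial weights equal one,

$$\Psi_j\le\frac{(1+\gamma)^2}{\gamma Q}\,\theta_j\,\mathrm{OPT}',\qquad\Psi_{-1}\le\frac{1+\gamma}{\gamma Q}\,\mathrm{OPT}'. \tag{11}$$

**The cost of a phase.** Let $M_j$ be the expected increase of $\sum_vx_v$ in phase $j$, and let $O_j$ be the expected increase of $R\sum_Ie_I$. Call an increment $d_v$ *good* if $v$ remains active after it. Let $M_j^{\rm g}$ be the expected total of the good increments.

Each candidate has exactly one increment in the phase that is not good, namely its last. The identity

$$\sigma(1+\gamma)^i=\sigma+\gamma\sum_{i'<i}\sigma(1+\gamma)^{i'}$$

therefore gives

$$M_j\le(1+\gamma)M_j^{\rm g}+\sigma k\bar\Lambda. \tag{12}$$

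The first step of the phase raises coverage only where the weight exceeds $R\theta_j$. It reduces the expected potential by at least $\theta_jO_j$.

By Lemma 3, each pouring step reduces the expected potential by at least

$$(1-\gamma)\,\mathbb E\sum_vd_vb_v=(1-\gamma)\,\mathbb E\sum_vd_va_v.$$

The equality holds because $d_v$ is determined by the history of $v$ and the earlier tables. A good increment has $a_v\ge\theta_j-|\hat a_v-a_v|$. Hence

$$\Psi_{j-1}-\Psi_j\ge\theta_jO_j+(1-\gamma)\big(\theta_jM_j^{\rm g}-4\Delta E_j\big).$$

Combining this with (10), (12) and the choice of $\sigma$ yields

$$M_j+O_j\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\Psi_{j-1}-\Psi_j}{\theta_j}+\frac{2\gamma\bar\Lambda}{P+1}. \tag{13}$$

**Summation.** We have $\theta_0=1$ and $1/\theta_{j+1}-1/\theta_j=\gamma/\theta_j$. Summation by parts and (11) give

$$\sum_{j=0}^P\frac{\Psi_{j-1}-\Psi_j}{\theta_j}\le\Psi_{-1}+\gamma\sum_{j=0}^{P-1}\frac{\Psi_j}{\theta_j}\le(1+\gamma)^2\,\frac{P+1/\gamma}{Q}\,\mathrm{OPT}'.$$

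The definitions of $P$ and $Q$ give $(P+1/\gamma)/Q=1+\gamma$. By (13), (1) and Lemma 2, the total cost is at most

$$\left(\frac{(1+\gamma)^4(1+6\gamma)}{1-\gamma}+2\gamma\right)\mathrm{OPT}.$$

The factor in parentheses is convex in $\gamma$ on $[0,1/20]$. It equals 1 at $\gamma=0$ and is less than 2 at $\gamma=1/20$. It is therefore at most $1+20\gamma\le1+\varepsilon$. $\blacksquare$

## Appendix G: Proof of Lemma 4

First we show that $\sum_t\bar e_t\le\operatorname{def}(\mathcal W,x)$. Take the last round $t$ with $\bar e_t>0$, and let $u$ attain the maximum in its definition. Then

$$\bar e([u,t])=\mathcal W([u,t])-x([u,t]).$$

Repeat this on the rounds before $u$. We obtain disjoint intervals containing all rounds with $\bar e_t>0$. Their union $U$ satisfies $\sum_t\bar e_t\le\mathcal W(U)-x(U)$, as required.

Next, put

$$\hat e_t=\lfloor S_{t+1}+\xi\rfloor-\lfloor S_t+x_t+\xi\rfloor\ge0.$$

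Since $\mathbb E_\xi\lfloor a+\xi\rfloor=a$, we have $\mathbb E_\xi L_t=x_t$ and $\mathbb E_\xi\hat e_t=\bar e_t$.

The definition of $\bar e$ ensures that $S_{t+1}-S_u\ge\mathcal W([u,t])$ for $u\le t$. The right side is an integer, so

$$L([u,t])+\hat e([u,t])=\lfloor S_{t+1}+\xi\rfloor-\lfloor S_u+\xi\rfloor\ge\mathcal W([u,t]).$$

Adding over the maximal intervals of any set $U$ gives $\mathcal W(U)-L(U)\le\sum_t\hat e_t$. Maximize over $U$ and take the expectation over $\xi$. $\blacksquare$

## Appendix H: Proof of Theorem 3

The rule (5) uses only the current history and random data independent of the actual trajectory. It offloads only at visits. By Theorem 1, Lemma 4 and Proposition 1, its cost is at most $(1+\varepsilon)\,\mathrm{OPT}$.

For the running time, let $\lambda=\log_2(2R/\varepsilon)$. Then

$$\log k=O(\lambda),\qquad P,Q=O(\lambda/\varepsilon^2),\qquad H=O(\lambda/\varepsilon),\qquad m,\Delta=k^{O(1)}.$$

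Algorithm III consists of

$$K=O(PHQ\log k)=O(\lambda^4/\varepsilon^5)$$

successive layers of updates. In a pouring layer, each updated value depends on earlier values at the same vertex and its neighbors in one graph $G(\omega)$. In step (c), the status of $v$ depends on its earlier status and on $b_v$ in $m$ sampled trajectories. Thus every value depends directly on $k^{O(1)}$ values from earlier layers.

To compute the final value of one $x_v$, evaluate these dependencies recursively. This touches at most

$$k^{O(K)}=2^{O(\lambda^5/\varepsilon^5)}$$

values, and hence at most that many trajectories.

For each such trajectory, we compute its windows, its candidate counts and its graph. This takes at most $kT$ simulator calls and $\mathrm{poly}(k,T,B)$ operations, and it involves no further recursion. Table entries are drawn on first use and stored. The computed values therefore have exactly the joint distribution that they have in Algorithm III.

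A visit has at most $kB$ candidates, and the rounding takes $\mathrm{poly}(T,B)$ operations. Multiplying these bounds proves the theorem. $\blacksquare$
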